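# Learning Prices from a Strategic Buyer without Ever Raising Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a seller who may never raise his price can learn what to charge a repeat buyer whose values come from an arbitrary unknown distribution. If the buyer is truthful, he cannot. We show that he can if she is strategic. When her discount factor $\gamma$ is bounded away from zero, sublinear strategic regret over $T$ rounds is attainable exactly when her horizon $T_\gamma$ is $o(T)$, the same condition as for an unconstrained seller. We give an algorithm that changes its price only once and has regret $\tilde O(T_\gamma+T/T_\gamma^{1/3})$ for every distribution. Up to logarithmic factors this is optimal for a single markdown, and for $T_\gamma\le T^{3/5}/\log T$ no number of markdowns does better. For fixed $\gamma\in(0,1)$ the minimax regret is $T/(\log T)^{\Theta(1)}$.

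## 1 Introduction

A publisher who sells impressions to the same advertiser every day may find it much easier to cut a price than to restore it. Such a seller can experiment in only one direction. To see how much is bought at a low price, he must give up all higher prices for good.

Amin, Rostamizadeh and Syed [1] introduced a model of repeated posted-price auctions in which the buyer knows the seller's algorithm and maximizes her discounted surplus. They gave two algorithms. `Monotone` never raises its price, but requires the buyer's value to be fixed. `Phased` handles random values, but moves the price up and down in every phase. In this paper we ask whether one algorithm can have both advantages.

Against a truthful buyer the answer is no. Consider two buyers who each have value $1$ with probability $1/3$. The rest of the time, the first has value $0$ and the second has value $1/2$. They behave identically while the price exceeds $1/2$. Each round above $1/2$ loses at least $1/6$ against the second buyer, and each other round loses at least $1/6$ against the first. So one of them forces regret $T/12$.

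A strategic buyer reveals more, because her decisions depend on prices that have not been posted. As remarked in [1], she may buy at a loss if this improves her future prices. Suppose each decision earns her a small chance of a permanent price cut. Her choices then show how she values those cuts, and so reveal her demand at low prices, although the cuts seldom happen. A more patient buyer responds to smaller chances. Patience therefore helps the seller as well as hurting him.

**Summary of results:** In Section 4 we give an algorithm with one price change and regret $\tilde O(T_\gamma+T/T_\gamma^{1/3})$. In Section 5 we give an algorithm with regret $o(T)$ for any fixed $\gamma\in(0,1)$, however small, and deduce that $T_\gamma=o(T)$ characterizes learnability. Neither algorithm assumes anything about the distribution. In Section 6 we prove a lower bound of $\Omega(T/(T_\gamma\log T)^{1/3})$. It holds for single-markdown algorithms at every horizon, and for all markdown algorithms when $T_\gamma\le T^{3/5}/\log T$.

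## 2 Related work

The closest work on strategic buyers is that of Mohri and Muñoz Medina [12], who study decreasing price schedules that freeze at the first acceptance. For a fixed value they improve the bound for `Monotone` to $O(\sqrt{TT_\gamma})$, and show that this is optimal among convex schedules. Our bound holds for all distributions. Even for a fixed value it is polynomially smaller when $T_\gamma=T^c$ with $3/5<c<1$. Faster rates are known when prices may rise [12, 7, 9]. Those papers, like [1], limit manipulation by delaying the seller's reaction, and we use the same device.

For truthful buyers, Chen [5] and Jia, Li and Ravi [10] show that the optimal regret of monotone policies is $\tilde\Theta(T^{3/4})$ if the revenue curve is Lipschitz and unimodal. Without unimodality it is linear, and our introductory example is a version of the argument in [5]. Cheung et al. [6] limit the number of price changes, given finitely many candidate demand curves. Birge et al. [4] study markdowns for a population that includes forward-looking customers. We know of no earlier result showing that strategic behavior removes the need for unimodality.

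Several of our tools are borrowed. Eliciting preferences through choices with randomized consequences goes back to Becker, DeGroot and Marschak [3]. Zuo [14] locates a fixed value by binary search over two-item menus. We discard prices by successive elimination [8], and our hard instances hide a bump in a flat revenue curve, following Kleinberg and Leighton [11]. Martingale arguments about continuation utilities are familiar in dynamic contracting [13, 2].

## 3 Preliminaries and Model

We use the model of [1]. In each round $t\le T$ the buyer privately draws $v_t\in[0,1]$ independently from a distribution $\mathcal D$ that only she knows. The seller posts $p_t\in[0,1]$ and the buyer chooses $a_t\in\{0,1\}$. The seller knows $T$ and $\gamma\in(0,1]$. He commits to an algorithm $\mathcal A$, which specifies the distribution of $p_t$ given the history $h_t=(p_{1:t-1},a_{1:t-1})$. The buyer maximizes $E\sum_t\gamma^{t-1}a_t(v_t-p_t)$. Our results hold however she breaks ties.

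Let $p^*$ maximize $p\Pr[v\ge p]$, and let $R^*$ be the maximum. The strategic regret is
$$\mathrm{Regret}(\mathcal A,\mathcal D,T)=TR^*-E\sum_t a_tp_t .$$
An algorithm is *no-regret* if the supremum of its regret over $\mathcal D$ is $o(T)$. It is a *markdown algorithm* if $p_{t+1}\le p_t$ after every history. It is a *single-markdown algorithm* if it posts $1$ until some random round and one fixed price thereafter.

The buyer's horizon is $T_\gamma=\sum_{t\le T}\gamma^{t-1}$. With $H=1/(1-\gamma)$, it lies between $(1-1/e)\min(H,T)$ and $\min(H,T)$. We use one result from [1].

**Fact** ([1, Theorem 3]). *For every seller algorithm there is a distribution on which its regret is at least $T_\gamma/12$.*

For real $x$ define
$$F(x)=\Pr[v>x],\qquad R(x)=xF(x),\qquad S(x)=E(v-x)_+=\int_x^\infty F,\qquad \mu=S(0).$$
Note that $R(x)\le R^*\le\mu$. A permanent price $x$ gives the buyer expected surplus $S(x)$ per round, and gives the seller at least $R(x)$.

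A *lottery* is a formal sum $A=\sum_i\rho_i\langle x_i\rangle$ with $\rho_i\ge0$, $\sum_i\rho_i\le1$, and every $x_i$ at most the current price $p$. When it is drawn, with probability $\rho_i$ the buyer *wins* the price $x_i$ for all remaining rounds. Otherwise the algorithm continues. A prize equal to $p$ is treated as no win. The *worth* of the lottery is $W(A)=\sum_i\rho_i(S(x_i)-S(p))$. In an *idle* round the seller repeats his price and ignores the response.

## 4 Long Horizon Setting

In this section the seller keeps the price at $1$ for as long as he is learning. Proofs of the lemmas appear in Appendix A.

Fix an integer $k\ge1$ with $8^k\le H$. Let $\epsilon=2^{-k}$ and $L=\lceil H\log(4/\epsilon^5)\rceil$. There is one phase for each width $\eta=\frac12,\frac14,\dots,\epsilon$. In that phase, *cell* $i\in\{1,\dots,1/\eta\}$ is $[(i-1)\eta,i\eta]$. With $\rho=\epsilon^3/(2\eta^2)$ and $r\in[0,1]$, define
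$$A_i=\rho i\eta\,\langle(i-1)\eta\rangle,\qquad B_i(r)=\rho i\eta\,\langle i\eta\rangle+\rho\eta r\,\langle0\rangle,\qquad w_i=i\int_{(i-1)\eta}^{i\eta}F .$$
The number $w_i$ is a proxy for the revenue in cell $i$. Since $F$ is nonincreasing, $w_i\in[0,\mu]$. At price $1$,
$$W(A_i)-W(B_i(r))=\rho\eta\,(w_i-r\mu).\tag{1}$$

> **`Raffle` algorithm:** Start at price $1$ with both cells of width $\frac12$ active. Each phase consists of $2k$ batches of $1/\eta$ rounds. If cell $i$ is active, the buyer's decision in round $i$ of a batch earns her either $A_i$ or $B_i(r)$, where $r$ is the midpoint of that cell's search interval. After each batch, draw the sum of the lotteries earned in it, and then wait $L$ idle rounds.
>
> 1. For the first $k$ batches the search interval starts at $[0,1]$. Accepting earns $A_i$ and keeps the upper half. Rejecting earns $B_i(r)$ and keeps the lower half. Let $l_i$ be the final left endpoint minus $\epsilon$.
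> 2. For the last $k$ batches the interval restarts at $[0,1]$, and the roles of accepting and rejecting are exchanged. Let $u_i$ be the final right endpoint plus $\epsilon$.
> 3. Active cell $i$ *survives* if $(1+\frac1i)u_i\ge(1-\frac1j)l_j$ for all active $j$. A cell of the next phase is active if it lies in $[(i-1)\eta,(i+1)\eta]$ for some survivor $i$.
>
> After the last phase, post the left endpoint of a survivor forever (or $1$, if there is none).

The probabilities in a batch total at most $2\rho/\eta\le1$, so the draw is well defined. The whole schedule takes $O(k^3H)$ rounds. In the next two lemmas we assume that it fits within $T$ rounds and that $\mu\ge\epsilon$.

Accepting price $1$ never brings an immediate gain, so an acceptance shows that the buyer prefers the lottery attached to it. This is why the algorithm searches from both sides.

**Lemma 1.** *In every completed phase, almost surely every active cell satisfies* $w_i-7\eta\le l_i\mu\le w_i\le u_i\mu\le w_i+7\eta$.

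Finer comparisons need larger winning probabilities. The next lemma shows that, by the time these are offered, the prizes are on average prices that the seller is content to post.

**Lemma 2.** *In every completed phase some cell survives, and every survivor $i$ has $R((i-1)\eta)\ge R^*-25\eta$. In every phase, the sum of $R^*-R(y)$ over both endpoints $y$ of all active cells is at most $216$.*

**Theorem 1.** *`Raffle` is a single-markdown algorithm, and for every $\mathcal D$,*
$$\mathrm{Regret}(\texttt{Raffle},\mathcal D,T)=O(k2^{-k}T+k^3H).$$

*Proof.* If the schedule does not fit, then $T=O(k^3H)$. If $\mu<\epsilon$, the regret is at most $\epsilon T$. Otherwise the lemmas apply.

The rounds before the price becomes permanent cost $O(k^3H)$. Each later round costs at most $R^*-R(x)$, where $x$ is the permanent price. If no lottery is won, this gap is at most $25\epsilon$. By Lemma 2, the prizes of one batch contribute at most $216\rho+\rho$ to its expectation, where the second term covers the prizes $\rho\eta r\langle0\rangle$. Each phase has $2k$ batches, and the values of $\rho$ over all phases sum to at most $\epsilon$. Hence $E[R^*-R(x)]=O(k\epsilon)$. ∎

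Taking $k=\lfloor\log_8H\rfloor$ gives the following bound, which is trivial if $H<8$ or $H>T$.

**Corollary 1.** *Some single-markdown algorithm has regret $O\big(T_\gamma\log^3(2T_\gamma)+T\,T_\gamma^{-1/3}\log(2T_\gamma)\big)$ for every $\mathcal D$.*

## 5 Short Horizon Setting

For fixed $\gamma$, Corollary 1 says nothing. A lottery that the seller can afford is then worth very little to the buyer, and its effect is hidden by the randomness of $v_t$.

The remedy is to work in the upper tail of $\mathcal D$. As the price falls, $F$ climbs from $0$ through $T^{-1/10}$ to a constant, all within an interval of length one. At most of these levels, a small change in the buyer's threshold therefore multiplies her acceptance probability by a large factor. The seller descends to a random level and offers a growing jackpot, which she takes sooner if she values the prize more.

Let $\ell=\log T$, $\epsilon=1/\lceil\ell^{1/20}\rceil$, $s=T^{-1/2}$ and $J=\lfloor\ell/(30\log\ell)\rfloor$. A *slot* consists of one *question* round, the draw of any lottery earned in it, and $\lceil4H\ell\rceil$ idle rounds.

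> **`Jackpot` algorithm:** Draw $j$ uniformly from $\{1,\dots,J\}$, and reveal it by opening at price $1-js/\ell$. Let $\alpha=\ell^{-3j}$ and $m=1/(\alpha\ell)$.
>
> 1. Hold the price for $\lceil T^{1/4}\rceil$ slots, with no lotteries. If the fraction of questions accepted is below $\alpha$ and the price is at least $s$, lower it by $s$ and repeat. Call the final price $p$.
> 2. For $i=0,\dots,1/\epsilon$, let $x_i=i\epsilon p$ and perform *runs* as follows. In slot $r=0,1,\dots$ of a run, the jackpot is $\lambda=(s/\ell)e^{r/m}$. Rejecting earns $s\ell\langle0\rangle$. Accepting earns $\frac\lambda2\langle x_i\rangle+\frac\lambda2\langle0\rangle$ and ends the run. If $\lambda$ would exceed $\ell^{-1/2}$, abort and post $p$ forever. Repeat runs until the square roots of the jackpots accepted for this $i$ sum to at least $1$. Let $N_i$ be the number of runs.
> 3. Post $x_i$ forever, where $i<1/\epsilon$ maximizes $i(N_i^2-N_{i+1}^2)$.

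Because the jackpot grows geometrically, its value to the buyer at the moment she accepts has nearly the same distribution for every $i$. This makes $N_i^2$ nearly proportional to the worth of prize $i$, with a factor that the seller does not need to know. The small reward for rejecting guards against an atom just above $p$.

**Theorem 2.** *Fix $\gamma_0>0$ and let $T$ be sufficiently large in terms of $\gamma_0$. If $\gamma\ge\gamma_0$ and $H\le\log T$, then for every $\mathcal D$ the markdown algorithm `Jackpot` has regret $O(T/(\log T)^{1/20})$.*

The proof is in Appendix B. Together the two algorithms answer our question.

**Corollary 2.** *Let $\gamma=\gamma(T)\in[\gamma_0,1]$, where $\gamma_0>0$. A no-regret markdown algorithm exists if and only if $T_\gamma=o(T)$.*

*Proof.* Necessity is the Fact. If $T_\gamma=o(T)$ then $H=o(T)$. Use `Jackpot` when $H\le\log T$. Otherwise use `Raffle` with $k=\lfloor\min\{\log_8H,(T/H)^{1/4}\}\rfloor$, for which $k\to\infty$ and $k^3H=o(T)$. ∎

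## 6 Lower Bound

The usual bandit argument does not apply here. Two distributions may agree at every posted price and still produce different behavior, as our algorithms demonstrate. We first bound how far a markdown seller can induce the buyer to depart from truthfulness. We then bound what these departures can reveal. The lemmas are proved in Appendix C.

### 6.1 The Cost of Lying

Let $\mathcal D$ be atomless. Let $U_t(h_t)$ be the buyer's optimal expected surplus from round $t$ onward, discounted to round $t$. Almost surely she accepts exactly when $v_t$ exceeds
$$\theta_t=p_t-\gamma\big(U_{t+1}(h_t,p_t,1)-U_{t+1}(h_t,p_t,0)\big).$$
Her expected surplus in round $t$ is $S(\theta_t)+(\theta_t-p_t)F(\theta_t)=S(p_t)-d_t$, where
$$d_t=\int_{\theta_t}^{p_t}\big(F(\theta_t)-F(x)\big)\,dx\ge0$$
is the immediate cost of lying. If $F$ is $8$-Lipschitz, then
$$d_t\ge\tfrac1{16}\big(F(\theta_t)-F(p_t)\big)_+^2 .\tag{2}$$

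**Lemma 3.** *Against any markdown algorithm, $E\sum_{t=1}^Td_t\le T_\gamma$.*

Notice that this sum is undiscounted. However long the game lasts, the seller has a budget of only $T_\gamma$ for inducing lies.

### 6.2 Indistinguishable Buyers

**Lemma 4.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$ and all $\gamma\in(0,1]$, with $\epsilon=c(T_\gamma\log T)^{-1/3}$. For every markdown algorithm there are atomless distributions $\mathcal D_0,\mathcal D'$, each with $8$-Lipschitz $F$ and $R^*\ge\frac18$, such that:*

1. *$R^*-R(x)\ge\epsilon/8$ for all $x<\frac12$ under $\mathcal D_0$, and for all $x\ge\frac12$ under $\mathcal D'$.*
2. *The event $\mathcal E=\{p_{\lceil T/2\rceil}\ge\frac12\}$ satisfies $\Pr_{\mathcal D'}[\mathcal E]\ge\Pr_{\mathcal D_0}[\mathcal E]-\frac12$.*

**Theorem 3.** *There is an absolute constant $c'>0$ such that, for all sufficiently large $T$ and all $\gamma\in(0,1]$, every markdown algorithm satisfies*
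$$\sup_{\mathcal D}\mathrm{Regret}(\mathcal A,\mathcal D,T)\ge\frac{c'\,T}{(T_\gamma\log T)^{1/3}}-4\sqrt{TT_\gamma},$$
*and every single-markdown algorithm satisfies*
$$\sup_{\mathcal D}\mathrm{Regret}(\mathcal A,\mathcal D,T)\ge c'\Big(\frac{T}{(T_\gamma\log T)^{1/3}}+T_\gamma\Big).$$

*Proof.* Let $\Pi=E\sum_t(R^*-R(p_t))$. Prices never rise, so Lemma 4 gives $\Pi\ge\frac{\epsilon T}{16}\Pr_{\mathcal D_0}[\mathcal E^c]$ under $\mathcal D_0$, and $\Pi\ge\frac{\epsilon T}{16}\Pr_{\mathcal D'}[\mathcal E]$ under $\mathcal D'$. The two probabilities sum to at least $\frac12$. Fix one of the two distributions for which $\Pi\ge\epsilon T/64$.

The expected revenue in round $t$ is $p_tF(\theta_t)$, which by (2) is at most $R(p_t)+4\sqrt{d_t}$. By Cauchy–Schwarz and Lemma 3, the regret is at least $\Pi-4\sqrt{TT_\gamma}$.

Now consider a single-markdown algorithm. After the markdown, $\theta_t=p_t$. Before it, $F(p_t)=R(p_t)=0$, and by (2) the revenue is
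$$F(\theta_t)\le\tfrac1{16}+4F(\theta_t)^2\le\tfrac12R^*+64d_t .$$
So the worst-case regret $M$ is at least $\Pi/2-64T_\gamma$. The Fact gives $M\ge T_\gamma/12$, and therefore $769M\ge\epsilon T/128$. ∎

To compare the bounds, write $T_\gamma=T^b$. The minimax regret of a single markdown is $\tilde\Theta(T^{\max\{b,\,1-b/3\}})$, so the easiest buyer has horizon about $T^{3/4}$. The same rate is optimal among all markdown algorithms if $b<3/5$ or $b\ge3/4$. For fixed $\gamma\in(0,1)$, the minimax markdown regret lies between $\Omega(T/(\log T)^{1/3})$ and $O(T/(\log T)^{1/20})$. In particular, the logarithm in the first bound of Theorem 3 cannot be removed.

## 7 Conclusion

A seller who cannot raise prices can learn every value distribution from a strategic buyer, although he cannot do so from a truthful one. Two quantitative questions remain. We have not determined whether several markdowns beat one when $T^{3/5}\lesssim T_\gamma\lesssim T^{3/4}$, nor the exact power of $\log T$ for fixed $\gamma$. Our algorithms also use the model's assumptions in full: the seller commits to lotteries, and the buyer responds optimally even to small incentives. It would be useful to know what survives if she optimizes only approximately.

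## A Upper Bound on the Regret of `Raffle`

### A.1 Proof of Lemma 1

Consider round $t$ of a batch that ends in round $t^+$, and let $\Gamma=\sum_{t'=t^++1}^T\gamma^{t'-t}$. Since $\gamma^{1/\epsilon}\ge1-1/(\epsilon H)\ge\frac34$ and $\gamma^L\le\epsilon^5/4$, we have $\Gamma\ge\gamma^{1/\epsilon}H(1-\gamma^L)\ge H/2$.

Suppose the buyer plays optimally after the batch. Her expected surplus from round $t$ onward is the expectation of
$$\sum_{t'=t}^{t^+}\Big(\gamma^{t'-t}a_{t'}(v_{t'}-1)+\Gamma\,W(\text{lottery earned in round }t')\Big),$$
plus her later surplus in the event that no prize is won. Idle rounds at price $1$ give her nothing, so this last term lies in $[0,\gamma^LH]$.

The lotteries offered later in the batch do not depend on $a_t$. Let $\Delta$ be the worth of the lottery for accepting minus that of the lottery for rejecting. Then the advantage of accepting is within $\gamma^LH$ of $v_t-1+\Gamma\Delta$. Consequently
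$$a_t=1\ \Rightarrow\ \Delta\ge-\epsilon^5/2\ge-\rho\eta\epsilon^2,\qquad a_t=0\ \Rightarrow\ \Delta\le2/H+\epsilon^5/2\le5\rho\eta^2 .$$

By (1), the interval $[r_1,r_2]$ of the first search always satisfies $r_1\mu-\epsilon^2\le w_i\le r_2\mu+5\eta$. That of the second always satisfies $r_1\mu-5\eta\le w_i\le r_2\mu+\epsilon^2$. Both statements hold initially because $w_i\in[0,\mu]$. Each final interval has length $\epsilon$, and $\epsilon^2\le\epsilon\mu\le\eta$. The lemma follows. ∎

### A.2 Proof of Lemma 2

Every cell satisfies $(1-\frac1i)w_i\le R((i-1)\eta)\le R^*$ and $w_i/i\le\eta$. Call $g=\max\{1,\lfloor p^*/\eta\rfloor\}$ the *good* cell. If $p^*\ge\eta$, then $(1+\frac1g)w_g\ge(g+1)\eta\Pr[v\ge p^*]\ge R^*$. If $p^*<\eta$, then $w_1\ge R^*$, so the same bound holds.

By Lemma 1, the good cell survives whenever it is active. The next phase's good cell lies in $[(g-1)\eta,(g+1)\eta]$, so by induction the good cell is always active. For any survivor $i$, Lemma 1 gives
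$$\begin{aligned}R((i-1)\eta)&\ge(1+\tfrac1i)w_i-2\eta\ \ge\ (1+\tfrac1i)u_i\mu-16\eta\\&\ge(1-\tfrac1g)l_g\mu-16\eta\ \ge\ (1-\tfrac1g)w_g-23\eta\ \ge\ R^*-25\eta .\end{aligned}$$

The last claim is trivial in the first phase. In a later phase of width $\eta$, a previous survivor with left endpoint $x$ activates at most four cells, all inside $[x,x+4\eta]$. Each of their endpoints $y$ has $R(y)\ge xF(x+4\eta)$, so
$$R^*-R(y)\le50\eta+F(x)-F(x+4\eta).$$
The points $x$ are distinct multiples of $2\eta$ in $[0,1)$. Summing over them gives at most $8(25+2)=216$. ∎

## B Upper Bound on the Regret of `Jackpot`

*Proof of Theorem 2.* We may assume $R^*\ge2\epsilon$. Note that $T^{-1/10}\le\alpha\le\ell^{-3}$ and $m\ge\ell^2$.

**Duration and prizes.** A run has at most $m\ell\le T^{1/10}$ slots, and $N_i\le\sqrt{\ell/s}+1$. So step 2 has $\tilde O(T^{7/20})$ slots, and steps 1 and 2 together take $\tilde O(T^{3/4})$ rounds. On every path, the lotteries earned by rejecting have total probability $\tilde O(T^{-3/20})$. Those earned by accepting have total probability at most $2\ell^{-1/4}$ for each $i$. Hence a prize is won with probability $O(\epsilon)$.

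By coupling, we may therefore analyze the process in which the buyer follows her strategy and every draw fails. It suffices to show that, with probability $1-O(\epsilon)$, this process ends at a price with $R\ge R^*-O(\epsilon)$.

**Thresholds.** After a question and its draw, let $x$ be the price in force. It stays in force for at least $4H\ell$ rounds in which the buyer's decisions are ignored. Her future surplus, discounted to the question round, is thus within $HT^{-4}$ of $\gamma HS(x)$. Let $\zeta=T^{-3}$, and let $\theta$ be the posted price minus $\gamma H\Delta$, with $\Delta$ as in A.1. Given the past, she accepts with probability between $F(\theta+\zeta)$ and $F(\theta-\zeta)$.

**The descent.** By the Azuma–Hoeffding inequality, with probability $1-O(\epsilon)$ the acceptance frequency at every price $x$ of step 1 lies in $[F(x+\zeta)-\alpha/2,\ F(x-\zeta)+\alpha/2]$. Assume this. We have $p^*\ge2\epsilon$, and $F\ge2\epsilon$ below $p^*$. So the descent ends by reaching frequency $\alpha$, and
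$$p\ge p^*-2s,\qquad F(p-\zeta)\ge\alpha/2,\qquad F(p+2s)\le2\alpha .\tag{3}$$
The last inequality holds because either the descent passed $p+s$, or $p+2s>1$. Let $\sigma(x)=\int_x^pF$. Then
$$\sigma(0)\ge\sup_{x\le p}R(x)\ge R^*-2s\ge\epsilon .\tag{4}$$

Let $Q(a)=\sup\{x:F(x)\ge a\}$, which lies in $[0,1]$ for $a\in(0,1]$. The differences $Q(\alpha\ell^{-3})-Q(\alpha\ell^3)$ sum to at most $2$ over the $J$ choices of $\alpha$. So the chosen difference is at most $\ell^{-2/3}$, except with probability $2\ell^{2/3}/J=O(\epsilon)$. Assume this too. By (3), $p-\zeta\le Q(\alpha\ell^{-3})$, and hence
$$F(x)\ge\alpha\ell^3\quad\text{for all }x<p-\zeta-\ell^{-2/3}.\tag{5}$$

**One run.** Fix $i$. In step 2 we have $\theta=\bar p-V\lambda$, where
$$\bar p=p+\gamma Hs\ell\,\sigma(0)\in[p+3s,\ p+\ell^2s],\qquad V=\tfrac{\gamma H}2\big(\sigma(x_i)+\sigma(0)\big)\in[\gamma_0\epsilon/2,\ \ell].$$
For $b\in\mathbb Z$ let $y_b=se^{b/m}$ and $g_b=F(\bar p-y_b)$. These do not depend on $i$. By (3), $g_b\le2\alpha$ for $b\le0$. By (5), $g_b\ge\alpha\ell^3$ when $y_b\ge2\ell^{-2/3}$.

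Give a slot the index $b$ if $y_b\le V\lambda<y_{b+1}$. The index starts in $[-2m\log\ell,\,0]$ and rises by one per slot. The relevant gaps between consecutive $y_b$ exceed $\zeta$. So at index $b$, the conditional acceptance probability lies in $[g_{b-1},g_{b+2}]$.

Let $\bar y=8\ell^{-2/3}$, and note that $\bar y/V\le\ell^{-1/2}$. At least $m$ indices satisfy $y_{b-1}\ge2\ell^{-2/3}$ and $y_{b+1}\le\bar y$. So the run ends in an acceptance with $V\lambda\le\bar y$, except with probability $(1-\alpha\ell^3)^m\le e^{-\ell^2}$. This is negligible even after a union bound over all runs.

Let $B$ be the index at acceptance, and let $Y=\min(\bar y,V\lambda)$ at that slot. To define these for an aborted run, continue it with independent trials of success probabilities $g_b$. For comparison, let $B^*$ be the index of the first success in independent trials with probabilities $g_0,g_1,\dots$. Multiplying the conditional rejection probabilities gives, for all $b$,
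$$\Pr[B>b+1]\le\Pr[B^*>b],\qquad\Pr[B\ge b-2]\ge(1-\beta)\Pr[B^*\ge b].$$
Here $\beta=2\alpha\cdot2m\log\ell=4(\log\ell)/\ell$ accounts for the negative indices.

The function $\phi(b)=\sqrt{\min(y_b,\bar y)}$ is nondecreasing. It satisfies $\phi(b+2)\le e^{1/m}\phi(b)$ and $\phi(B)\le\sqrt Y\le\phi(B+1)$. Therefore, given everything before the run,
$$E\sqrt Y=(1\pm O(\beta))\,z,\qquad\text{where } z=E\phi(B^*)\text{ does not depend on }i.$$

**Counting runs.** Outside the negligible event above, the quantities summed by the algorithm are the variables $\sqrt{Y/V}$. They lie in $[0,\ell^{-1/4}]$ and have conditional means $(1\pm O(\beta))/N^*$, where $N^*=\sqrt V/z\ge\ell^{1/4}$. Extend the sequence past the last run by the constant $1/N^*$.

Apply the multiplicative Chernoff bound for adapted sequences to the first $\lfloor(1-\epsilon^2)N^*\rfloor$ terms and to the first $\lceil(1+\epsilon^2)N^*\rceil$ terms. Since $\beta$ and $1/N^*$ are $o(\epsilon^2)$, we get $N_i=(1\pm2\epsilon^2)N^*$, except with probability $\exp(-\Omega(\epsilon^4\ell^{1/4}))=\exp(-\Omega(1/\epsilon))$. So with probability $1-O(\epsilon)$, for all $i<1/\epsilon$,
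$$\frac{2z^2}{\gamma H}\;i\,(N_i^2-N_{i+1}^2)=i\int_{x_i}^{x_{i+1}}F\ \pm O(\epsilon).$$

The main term on the right is nonnegative and at most $R(x_i)$. For $x\in[x_1,p]$, the largest $i$ with $x_{i+1}\le x$ makes it at least $R(x)-2\epsilon$. For $x<x_1$ we have $R(x)\le\epsilon$. By (4), the selected price has $R\ge R^*-O(\epsilon)$. ∎

## C Lower Bound Proofs

### C.1 Proof of Lemma 3

Let $H_t=\sum_{i=0}^{T-t}\gamma^i$ and $Y_t=U_t(h_t)/H_t\in[0,1]$. Let $u$ be the buyer's optimal expected surplus given $(h_t,p_t)$, so that $E[u\mid h_t]=U_t(h_t)$. Prices never rise and she may be truthful from now on, so $u\ge H_tS(p_t)$.

For $t<T$ we have $\gamma H_{t+1}=H_t-1>0$, and so $u=S(p_t)-d_t+(H_t-1)E[Y_{t+1}\mid h_t,p_t]$. Substituting $S(p_t)\le u/H_t$ and taking expectations gives
$$0\le E\,d_t\le(H_t-1)(EY_{t+1}-EY_t).$$
The increments of $EY_t$ are therefore nonnegative, and they sum to at most $1$. Since $H_t\le T_\gamma$ and $d_T=0$, the lemma follows. ∎

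### C.2 Proof of Lemma 4

**The distributions.** Let $\Lambda=32\log(1+T^2)$. Define $\kappa:[0,1]\to[0,1]$ by solving $\kappa'=\min\{2,\frac\Lambda{16}(\kappa+T^{-2})\}$ backward from $\kappa(1)=1$ until it reaches $0$, and setting $\kappa=0$ below that point. Reaching $0$ takes time at most $\frac12+\frac{16}\Lambda\log(1+T^2)=1$, so $\kappa(0)=0$. Let $\mathcal D_0$ be given by
$$F_0(x)=\begin{cases}1-\kappa(8x)/2,&0\le x\le\frac18,\\ 1/2,&\frac18\le x\le\frac14,\\ \big(\frac18+\frac\epsilon2(x-\frac12)_+\big)/x,&\frac14\le x\le\frac34,\\ F_0(\frac34)\,\kappa(4-4x),&\frac34\le x\le1.\end{cases}$$
Its revenue is at most $\frac18$ below $\frac12$. Revenue is nonincreasing on the last piece, because $\kappa'\ge2\kappa$. So the maximum is $(1+\epsilon)/8$, at price $\frac34$.

Take $c$ small enough that $\epsilon\le1/48$. Choose $\lfloor1/(48\epsilon)\rfloor$ disjoint open intervals $I_j\subset[\frac14,\frac13]$ of length $4\epsilon$. Let $\psi_j$ vanish outside $I_j$. Inside $I_j$, let it move with slopes $\pm1$ from $0$ up to $\epsilon$, down to $-\epsilon$, and back to $0$.

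Since $F_0'\le-\frac98$ on $I_j$, the function $F_j=F_0+\psi_j$ defines a distribution. Its optimal revenue is at least $\frac18+\frac\epsilon4$, so claim 1 holds for every $j$. Also
$$0\le S_0-S_j\le\epsilon^2,\qquad\text{and}\quad S_j=S_0,\ F_j=F_0\ \text{ outside }I_j.\tag{6}$$
Checking each piece shows that all these functions are $8$-Lipschitz on $\mathbb R$, and that almost everywhere
$$|F_j'|\le\Lambda\big(F_j(1-F_j)+T^{-2}\big).\tag{7}$$

**Choosing the alternative.** From now on, expectations, probabilities and the thresholds $\theta_t$ refer to $\mathcal D_0$. Let
$$\omega_t=\gamma^{\#\{t'<t\,:\,p_{t'}<1/2\}},\qquad M_j=\sum_t\omega_t\mathbf 1\{\theta_t\in I_j\}.$$
Rounds with $p_t<\frac12$ contribute at most $T_\gamma$ to $\sum_jM_j$. Any other contributing round has $F_0(\theta_t)-F_0(p_t)\ge\frac18$, so $d_t\ge1/1024$ by (2). Lemma 3 now gives $E\sum_jM_j\le1025T_\gamma$. Fix the $j$ that minimizes $EM_j$, and let $\mathcal D'$ be given by $F_j$. Then
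$$\delta:=\Lambda\epsilon^2EM_j=O(\Lambda\epsilon^3T_\gamma)=O(c^3).$$

**Comparing continuation values.** Let $G_t(h)$ be the value of $U_t(h)$ under $\mathcal D_0$ minus its value under $\mathcal D'$. Given the price $p$, the buyer's value is
$$E_v\max\{v-p+\gamma U_{t+1}(h,p,1),\ \gamma U_{t+1}(h,p,0)\}=S(\theta)+\gamma U_{t+1}(h,p,0).\tag{8}$$
This is nondecreasing in both continuation values, and $S_j\le S_0$. By backward induction, $G_t\ge0$.

Write $G^a=G_{t+1}(h_t,p_t,a)$ and $q=F_0(\theta_t)$. At the same history, the threshold of the $\mathcal D'$ buyer is $\theta'=\theta_t+\gamma(G^1-G^0)$. We claim that
$$S_j(\theta')\ge S_0(\theta_t)-q(\theta'-\theta_t)-\epsilon^2\mathbf 1\{\theta_t\in I_j\}.$$
If $\theta_t\notin I_j$, this follows from (6) and the convexity of $S_j$. Otherwise it follows from $S_j\ge S_0-\epsilon^2$ and the convexity of $S_0$. Substituting in (8) gives
$$G_t(h_t)\le E\big[\epsilon^2\mathbf 1\{\theta_t\in I_j\}+\gamma\big(qG^1+(1-q)G^0\big)\bigm|h_t\big].$$

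Let $X_t=\Lambda\omega_tG_t(h_t)$ and $\bar X_t=E[X_{t+1}\mid h_t,p_t]$. Since $\gamma\omega_t\le\omega_{t+1}$,
$$0\le X_t\le E\big[\Lambda\epsilon^2\omega_t\mathbf 1\{\theta_t\in I_j\}+\bar X_t\bigm|h_t\big],\qquad X_{T+1}=0.\tag{9}$$
Iterating gives $\bar X_t\le E[\Lambda\epsilon^2M_j\mid h_t,p_t]$. By Doob's maximal inequality,
$$\Pr[\max_t\bar X_t>1]\le\delta.\tag{10}$$

Let $\varphi(x)=e^{-x}-1+x$ and $J_t=E[\varphi(X_{t+1})\mid h_t,p_t]-\varphi(\bar X_t)\ge0$. On $[0,\infty)$ the function $\varphi$ is convex, increasing and $1$-Lipschitz. So (9) gives $E\varphi(X_t)\le E\varphi(\bar X_t)+\Lambda\epsilon^2E[\omega_t\mathbf 1\{\theta_t\in I_j\}]$. Telescoping,
$$E\sum_tJ_t\le\delta.\tag{11}$$

**Comparing decisions.** Let $\tau$ be the first round with $p_t<\frac12$ or $\bar X_t>1$, or $T+1$ if there is none. Fix $t<\tau$, so that $\omega_t=\omega_{t+1}=1$. Let $q'=F_j(\theta')$ and $\Delta=\Lambda|G^1-G^0|$. Then $|\theta'-\theta_t|\le\Delta/\Lambda$.

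The less likely decision moves $X_{t+1}$ at least $\Delta/2$ away from $\bar X_t$. Moreover, $J_t=e^{-\bar X_t}E[\varphi(X_{t+1}-\bar X_t)\mid h_t,p_t]$, and $\varphi(y)\ge\min(y^2,1)/3$ for all real $y$. Hence
$$q(1-q)\min(\Delta^2,1)=O(J_t).\tag{12}$$

Define $\chi_t=\min\{(q-q')^2/(q(1-q)),\ |q-q'|\}$, using the second term if $q\in\{0,1\}$. There are three cases.

- *$\theta_t\in I_j$.* Here $q\in[\frac38,\frac12]$ and $|q-q'|\le\epsilon+\min(\Delta,1)$. By (12), $\chi_t=O(\epsilon^2+J_t)$.
- *$\theta_t\notin I_j$ and $\Delta\le2$.* Here $F_j(\theta_t)=q$. By (7) and Grönwall's inequality, $F_j(1-F_j)+T^{-2}$ grows by a factor of at most $e^2$ between $\theta_t$ and $\theta'$. So $|q-q'|\le e^2\Delta(q(1-q)+T^{-2})$. If $q(1-q)\ge T^{-2}$, the first term of $\chi_t$ is $O(J_t)$. Otherwise the second is $O(T^{-2})$.
- *$\theta_t\notin I_j$ and $\Delta>2$.* Since $\bar X_t\le1$, the decision $a$ with the larger $G^a$ has probability below $\frac12$. By the formula for $\theta'$, the $\mathcal D'$ buyer takes that decision with no greater probability. So $|q-q'|\le\min(q,1-q)=O(J_t)$.

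Combining the cases with (11),
$$E\sum_{t<\tau}\chi_t=O(\delta+1/T).\tag{13}$$

**Changing measure.** Let $r_t$ equal $q'/q$ if $a_t=1$, and $(1-q')/(1-q)$ otherwise. Let $n=\lceil T/2\rceil$ and $Z=\prod_{t<\tau,\,t\le n}r_t$. The function $f(z)=(1-z)_+^2$ satisfies, for $z,r\ge0$,
$$f(zr)\le f(z)+zf'(z)(r-1)+\min\{(r-1)^2,\ 2|r-1|\}.$$
For $z\ge1$ this holds because $f(zr)\le f(r)$. For $z<1$ it holds because $f'$ is $2$-Lipschitz with values in $[-2,0]$.

If $0<q<1$, then $r_t-1$ has conditional mean $0$, second moment $(q-q')^2/(q(1-q))$, and mean absolute value $2|q-q'|$. If $q\in\{0,1\}$, then $|r_t-1|=\chi_t$, and we use $|zf'(z)|\le\frac12$. In either case, multiplying by $r_t$ raises the conditional expectation of $f$ by at most $4\chi_t$. By (13), $Ef(Z)=O(\delta+1/T)$.

The seller's conditional price distributions are the same for both buyers. So on the event $\{\tau>n\}\subseteq\mathcal E$, the product $Z$ is the likelihood ratio of the first $n$ rounds. Using (10),
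$$\Pr_{\mathcal D'}[\mathcal E]\ \ge\ E[Z\mathbf 1\{\tau>n\}]\ \ge\ \Pr[\tau>n]-E(1-Z)_+\ \ge\ \Pr[\mathcal E]-\delta-O\big(\sqrt{\delta+1/T}\big).$$
Taking $c$ small and $T$ large proves claim 2. ∎
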